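# Sharp spectral conditions for stochastic flows of linear SPDEs with predictable coefficients and jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Yin, Cao and Zhang represent solutions of linear SPDEs with predictable coefficients and jumps by a stochastic flow, under a polynomial Schatten-class bound on the semigroup. We determine how much smoothing is needed when the generator is self-adjoint with eigenvalues $-\lambda_k\to-\infty$. The coefficients are bounded and predictable, the Gaussian part satisfies a row bound and a column bound, and the jumps are $\gamma$-integrable in operator norm, $1<\gamma\le2$. For $\gamma<2$ there is no Gaussian part, and the jump intensity is taken infinite and nonatomic. All such equations generate a flow of bounded operators if and only if
$$\sum_{1\le\lambda_k<\Lambda}k^{-1}\lambda_k^{-1/(\gamma-1)}=o(\log\Lambda).$$
The critical growth is thus $(\log k)^{\gamma-1}$. Here the null sets in the composition law may depend on the initial times. They can be removed if there are no jumps, or if $\lambda_k\ge(\log k)^a$ with $a>\gamma-1$, but not in general.

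## 1. Motivation

Consider a harvested population in a smooth bounded habitat $\mathcal O\subset\mathbb R^n$. A variant of the model in [10], with spatially correlated noise, is
$$dx_t=[\Delta x_t+a(x_t,u_t)]dt+\sum_i g(x_t,u_t)\phi_i\,d\beta^i_t+\int_0^1\alpha\,c(x_{t-},u_t)\,\widetilde N(d\alpha,dt),\tag{1.1}$$
with no-flux boundary conditions. Here $u$ is the control, the functions $a,g,c$ have bounded derivatives, $\sum_i\phi_i^2$ is bounded on $\mathcal O$, and the jump intensity satisfies $\int\alpha^2\pi(d\alpha)<\infty$.

Linearizing (1.1) along a controlled trajectory gives a linear equation on $L^2(\mathcal O)$ whose coefficients are multiplication operators. Since the control may be any feedback, nothing is known about these coefficients beyond boundedness and predictability.

The Malliavin calculus approach of [10] needs the solution of the linearized equation in the form $\Phi(t,s)x$, with $\Phi(t,s)$ almost surely a bounded operator. Well-posedness does not guarantee this, as Skorokhod's example shows [12]. The maximum principle in [10] uses a Hilbert–Schmidt construction of $\Phi$, which for the Laplacian requires $n=1$.

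This suggests the following question. *For which generators does the flow exist whatever the feedback is, and how does the answer depend on the jumps?* We answer it for nonpositive self-adjoint generators with compact resolvent. In particular, the linearization of (1.1) has a trace-class flow in every dimension.

## 2. Prelude and notation

Let $H$ be a real, separable, infinite-dimensional Hilbert space with norm $|\cdot|$. We write $\|\cdot\|=\|\cdot\|_\infty$ for the norm of $\mathcal L(H)$ and $\|\cdot\|_p$ for the norm of the Schatten class $\mathbb S^p$. For a random operator $Y$, put $\|Y\|_{q,p}=(\mathbb E\|Y\|_p^q)^{1/q}$.

The stochastic basis satisfies the usual conditions. It carries independent Brownian motions $\beta^1,\beta^2,\dots$ and a Poisson random measure $N$ on $\Xi\times\mathbb R_+$ with $\sigma$-finite intensity $\pi(d\alpha)dt$. The compensated measure is $\widetilde N$. We fix $\gamma\in(1,2]$ and set
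$$\gamma'=\frac{\gamma}{\gamma-1},\qquad b=\frac1{\gamma-1}.$$
Thus $\gamma'=1+b$ and $b/\gamma'=1/\gamma$. Constants $c,C>0$ may change from line to line.

### 2.1. Formulation

We study
$$dx_t=(A+O_t)x_t\,dt+\sum_iK_i(t)x_t\,d\beta_t^i+\int_\Xi\Theta_t(\alpha)x_{t-}\,\widetilde N(d\alpha,dt),\qquad x_s=x.\tag{2.1}$$

**Assumption 2.1.** Let $\sigma>0$.

- **(H1)** $A$ is self-adjoint, and $Ae_k=-\lambda_ke_k$ for an orthonormal basis $(e_k)$, with $0\le\lambda_1\le\lambda_2\le\dots\to\infty$.
- **(H2)** $O,K_i,\Theta$ are strongly predictable with values in $\mathcal L(H)$, and $\bar O:=\sup_{t,\omega}\|O_t\|<\infty$.
- **(H3)** If $\gamma=2$, then $\sum_iK_i^*K_i\le\sigma^2I$ and $\sum_iK_iK_i^*\le\sigma^2I$. If $\gamma<2$, then $K_i=0$.
- **(H4)** $\int_\Xi\|\Theta_t(\alpha)\|^\gamma\pi(d\alpha)\le\sigma^\gamma$.

The column and row bounds in (H3) coincide for multiplication operators. They exclude space-time white noise.

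A standard fixed point argument, based on the maximal inequality for stochastic convolutions [14], gives a unique càdlàg mild solution $x^{s,x}$. It depends continuously on $x\in L^\gamma(\Omega,\mathcal F_s;H)$ in the norm $(\mathbb E\sup_{t\le T}|\cdot|^\gamma)^{1/\gamma}$.

**Definition 2.2.** A *stochastic flow* of (2.1) is a family of maps $\Phi(t,s):\Omega\to\mathcal L(H)$, $0\le s\le t$, such that:

1. for each $s$ and $x$, almost surely $\Phi(t,s)x=x_t^{s,x}$ for all $t\ge s$;
2. for each $s\le r$, almost surely $\Phi(t,r)\Phi(r,s)=\Phi(t,s)$ for all $t\ge r$.

The flow is *perfect* if the composition law holds for all $s\le r\le t$ and all $\omega$.

The definitions in [3, 10] ask for a perfect flow. We separate the two notions because they turn out to differ when there are jumps.

The relevant spectral quantity is
$$\mathfrak d_\gamma(A)=\limsup_{\Lambda\to\infty}\frac1{\log\Lambda}\sum_{1\le\lambda_k<\Lambda}\frac1{k\lambda_k^{\,b}}\in[0,\infty].\tag{2.2}$$
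For $\lambda_k=(\log k)^a$ it equals $0$, $b$ or $\infty$ according as $a>\gamma-1$, $a=\gamma-1$ or $0<a<\gamma-1$.

Flows of Hilbert–Schmidt operators were constructed by Flandoli [2]. For constant coefficients satisfying the column bound, Mohammed, Zhang and Zhao [8, Theorem 2.2] obtain them when $\sum_k\lambda_k^{-1}<\infty$. Goldys and Peszat [3] treat constant coefficients under summability conditions on $\|K_i\|$ and extend Flandoli's method to Schatten classes. They also solve the diagonal case $K_i=\sigma e_i\otimes e_i$, where the condition is $\lambda_k/\sqrt{\log k}\to\infty$ [3, Proposition 4.1]. Predictable coefficients together with jumps appear in [10, Theorem 5.2], under the bound $\|e^{tA}\|_\kappa\le Ct^{-\vartheta}$ with $\vartheta<1/2$. That bound forces polynomial growth of $\lambda_k$. We know of no earlier necessary and sufficient condition for predictable coefficients.

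Under Assumption 2.1, our contributions are the following.

1. A flow exists whenever $\sigma^{\gamma'}\mathfrak d_\gamma(A)<c_\gamma$ (Theorem 3.5). For $\gamma=2$ it suffices that $e^{tA}$ be Hilbert–Schmidt for every $t>0$, with no rate. The theorem also covers some semigroups that belong to no Schatten class.
2. If $\sigma^{\gamma'}\mathfrak d_\gamma(A)>C_\gamma$, a suitable feedback destroys the flow at all positive times (Theorem 4.2). For $\gamma=2$ one scalar Brownian motion suffices. For any $\gamma$, jumps alone suffice if $\pi$ is infinite and nonatomic. In these settings $\mathfrak d_\gamma(A)=0$ is therefore the exact criterion (Corollary 4.3).
3. The row bound in (H3) cannot be dropped. The same example shows that [10, Theorem 5.2] does not hold as stated for $\kappa>2$ (Remark 4.4).
4. The flow in (1) can be chosen perfect if there are no jumps, or if $\lambda_k\ge(\log k)^a$ for large $k$ with $a>\gamma-1$ (Theorems 5.1 and 5.2). With jumps, $\mathfrak d_2(A)=0$ alone does not suffice for this (Proposition 5.3). We do not determine the exact criterion for perfect flows with jumps.

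Our Schatten-class estimates are versions of known results: uniform smoothness [1, 13], and the noncommutative Khintchine and Burkholder–Gundy inequalities [7, 9]. Taking the exponent comparable to the logarithm of the dimension is a familiar device for random matrices [11] and their products [6]. The new ingredients are a decomposition of the solution by the lowest frequency it has visited, and a matching feedback construction.

Section 3 proves existence, Section 4 proves nonexistence, and Section 5 treats perfect flows.

## 3. Spectral truncation approach

Put $d_m=\max\{1,\#\{k:\lambda_k<2^{m+1}\}\}$.

**Lemma 3.1.** *Each of the quantities*
$$\limsup_{n}\frac1n\sum_{m=1}^n2^{-bm}\log\frac{d_m}{d_{m-1}},\qquad \limsup_n\frac1n\sum_{m=1}^n2^{-bm}\log d_m$$
*is comparable to $\mathfrak d_\gamma(A)$, with constants depending only on $\gamma$.*

*Proof.* By monotonicity we may take $\Lambda=2^{n+1}$ in (2.2). The sum of $1/k$ over $2^m\le\lambda_k<2^{m+1}$ is $\log(d_m/d_{m-1})+O(1)$, and $\sum_m2^{-bm}<\infty$. This gives the first comparison. Summation by parts gives
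$$\sum_{m=1}^n2^{-bm}\log\frac{d_m}{d_{m-1}}=(1-2^{-b})\sum_{m=1}^{n-1}2^{-bm}\log d_m+2^{-bn}\log d_n+O(1),$$
and the second follows. ∎

In particular, $\mathfrak d_\gamma(A)=0$ if $\lambda_k/(\log k)^{\gamma-1}\to\infty$. For $\gamma=2$ this growth condition says that $e^{tA}\in\mathbb S^2$ for all $t>0$.

### 3.1. Auxiliary estimates in Schatten classes

For a square-summable sequence $Z=(Z_i)$ in $\mathbb S^2$, define the norm
$$[Z]_p=\max\Big\{\Big\|\sum_iZ_i^*Z_i\Big\|_{p/2},\ \Big\|\sum_iZ_iZ_i^*\Big\|_{p/2}\Big\}^{1/2}.$$
It satisfies $[(GZ_i)]_p\le\|G\|[Z]_p$ for bounded $G$. We prove the next lemma because its dependence on $p$ is essential. The operators in it may act between different Hilbert spaces.

**Lemma 3.2.** *Let $p$ be even and $2\le q\le p$. Let $Z_i$ and $U$ be predictable, with $\mathbb E\int_s^t\sum_i\|Z_i\|_2^2dr$ and $\mathbb E\int_s^t\int_\Xi\|U\|_2^\gamma\,d\pi\,dr$ finite. Then*
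$$\Big\|\sum_i\int_s^tZ_i\,d\beta^i\Big\|_{q,p}\le\sqrt p\,\Big(\int_s^t\big\|[Z(r)]_p\big\|_{L^q}^2dr\Big)^{1/2},\tag{3.1}$$
$$\Big\|\int_s^t\!\!\int_\Xi U\,d\widetilde N\Big\|_{\gamma,p}\le5p^{1/\gamma'}\Big(\mathbb E\int_s^t\!\!\int_\Xi\|U\|_p^\gamma\,d\pi\,dr\Big)^{1/\gamma}.\tag{3.2}$$
*With an extra factor $\gamma'$, the same bounds hold for the supremum over $[s,t]$ of the corresponding stochastic convolutions with a $C_0$-contraction semigroup acting on the left.*

*Proof.* For self-adjoint $Y,Z$ and $0\le j\le p-2$, Young's inequality in an eigenbasis of $Y$ gives
$$\operatorname{Tr}(Y^jZY^{p-2-j}Z)\le\operatorname{Tr}(Y^{p-2}Z^2).$$
For general $Y$, write $F(Y):=\|Y\|_p^p=\frac12\operatorname{Tr}\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}^p$. This is a polynomial on $\mathbb S^2$. The preceding inequality and Hölder's inequality give
$$\sum_iD^2F(Y)[Z_i,Z_i]\le p(p-1)\|Y\|_p^{p-2}[Z]_p^2.$$
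Let $f=(\epsilon+F)^{q/p}$. Since $q/p\le1$,
$$\sum_iD^2f(Y)[Z_i,Z_i]\le q(p-1)f(Y)^{1-2/q}[Z]_p^2.\tag{3.3}$$
Let $u(t)$ be the expectation of $f$ at the localized integral in (3.1). Itô's formula gives
$$u(t)\le\epsilon^{q/p}+\tfrac12q(p-1)\int_s^tu^{1-2/q}\,\big\|[Z]_p\big\|_{L^q}^2dr.$$
Hence $u(t)^{2/q}\le\epsilon^{2/p}+(p-1)\int_s^t\|[Z]_p\|_{L^q}^2dr$, and (3.1) follows.

Next let $g=\|\cdot\|_p^\gamma$, $y=\|Y\|_p$, $z=\|Z\|_p$, and
$$R(Y,Z)=g(Y+Z)-g(Y)-Dg(Y)Z.$$
For $y>0$, Taylor's formula, (3.3) with $q=2$ and $\epsilon\to0$, and the concavity of $v\mapsto v^{\gamma/2}$ give $R\le py^{\gamma-2}z^2$. This is at most $p^{\gamma-1}z^\gamma$ when $y\ge pz$. When $y<pz$,
$$R\le\gamma\big((y+z)^{\gamma-1}+y^{\gamma-1}\big)z\le5p^{\gamma-1}z^\gamma.$$
For simple $U$ the integral $M$ in (3.2) has finite variation, so
$$\mathbb Eg(M_t)=\mathbb E\int_s^t\!\!\int_\Xi R(M_{r-},U)\,d\pi\,dr.$$
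This proves (3.2) for simple $U$, and the general case follows by density.

For the last assertion we use the dilation argument of [5]. Write the semigroup as $J^*\mathcal U(t)J$, with $J$ an isometry and $\mathcal U$ a unitary group. The convolution equals $J^*\mathcal U(t)\int_s^t\mathcal U(-r)J\,dM_r$. Apply Doob's inequality and (3.1) or (3.2) to this martingale. ∎

**Lemma 3.3.** *Assume (H3). Let $p\ge2$, $Y\in\mathbb S^2$, and let $Q$ be an orthogonal projection of rank at most $d$. Then*
$$[(K_iY)]_p\le\sigma\|Y\|_p,\qquad[(QK_iY)]_p\le\sigma d^{1/p}\|Y\|.$$

*Proof.* We have $\sum_iY^*K_i^*K_iY\le\sigma^2Y^*Y$. Let $(v_k)$ and $(w_j)$ be eigenbases of $YY^*$ and $\sum_iK_iYY^*K_i^*$. The eigenvalues of the second operator are obtained from those of the first by applying the matrix with entries $\sum_i\langle K_iv_k,w_j\rangle^2$. Its row and column sums are at most $\sigma^2$, so its norm on $\ell^{p/2}$ is at most $\sigma^2$. This proves the first bound.

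For the second, $\sum_iQK_iYY^*K_i^*Q\le\sigma^2\|Y\|^2Q$. Moreover $\sum_iK_i^*QK_i$ has norm at most $\sigma^2$ and trace at most $\sigma^2d$, so its $\mathbb S^{p/2}$ norm is at most $\sigma^2d^{2/p}$. ∎

### 3.2. Truncated equations

Let $q=\gamma$. If $\gamma=2$ and $\Theta=0$, we also allow any $q\ge2$.

Fix $m_0\ge1$. Let $Q_{m_0}$ project onto the modes with $\lambda_k<2^{m_0+1}$. For $m>m_0$, let $Q_m$ project onto the modes with $2^m\le\lambda_k<2^{m+1}$. Let $\Phi_n(t,s)$ be the finite-rank operator $x\mapsto x_t^{s,Q_nx}$, defined through the solutions started from basis vectors.

Given even integers $p_m\ge q$, set
$$\rho_m=d_m^{1/p_m},\qquad\varepsilon_m=4\bar O2^{-m}+24\sigma p_m^{1/\gamma'}2^{-m/\gamma},$$
$$\Gamma_n=\rho_n2^{-n/\gamma}\prod_{m=m_0}^{n-1}(1+\varepsilon_m\rho_m).$$

**Proposition 3.4.** *Let Assumption 2.1 hold, and suppose that $\varepsilon_m\le1$ for all $m\ge m_0$. Then*
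$$\Phi_n(t,s)=e^{(t-s)A}Q_n+e^{2^{m_0}(t-s)}\sum_{m=m_0}^nV_{m,n}(t),$$
*where, with $C$ depending only on $\gamma$,*
$$\Big\|\sup_{s\le t\le T}e^{2^{m-1}(t-s)}\|V_{m,n}(t)\|\Big\|_{L^q}\le C\,2^{m/\gamma}\min\{1,\varepsilon_m\rho_m\}\,\Gamma_n.\tag{3.4}$$

*Proof.* **Step 1: Decomposition.** Put $P_m=\sum_{j\ge m}Q_j$ and $S(t)=e^{-2^{m_0}t}e^{tA}$, so that $\|S(t)P_m\|\le e^{-2^mt}$. Abbreviate
$$d\mathcal M_r=O_r\,dr+\sum_iK_i(r)\,d\beta_r^i+\int_\Xi\Theta_r(\alpha)\,\widetilde N(d\alpha,dr).$$
For $m_0\le m\le n+1$, let $X_m$ be the $\mathbb S^2$-valued solution of
$$X_m(t)=S(t-s)P_mQ_n+\int_s^tS(t-r)P_m\,d\mathcal M_r\,X_m(r-).$$
Its $q$-th moment is bounded on $[s,T]$ by the usual fixed point argument in the Hilbert space $\mathbb S^2$. We have $X_{n+1}=0$ and $X_{m_0}(t)=e^{-2^{m_0}(t-s)}\Phi_n(t,s)$.

Let $Y_m=X_m-X_{m+1}$. Then $Y_m(t)=\mathbf 1_{m=n}S(t-s)Q_n+V_{m,n}(t)$, where
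$$V_{m,n}(t)=\int_s^tS(t-r)\big[P_m\,d\mathcal M_r\,Y_m(r-)+Q_m\,d\mathcal M_r\,X_{m+1}(r-)\big].\tag{3.5}$$
Summing over $m$ gives the stated decomposition. Note that $Y_m$ is damped at rate $2^m$ and is fed only through a space of dimension at most $d_m$.

**Step 2: Recursion.** Set
$$y_m(t)=\|Y_m(t)\|_{q,p_m},\qquad z_m(t)=\|X_m(t)\|_{q,\infty},\qquad w_m=y_m+\rho_mz_{m+1}.$$
Lemmas 3.2 and 3.3, applied to (3.5) at a fixed $t$, give
$$\begin{aligned}y_m(t)\le{}&\mathbf 1_{m=n}\rho_ne^{-2^n(t-s)}+\bar O\int_s^te^{-2^m(t-r)}w_m(r)\,dr\\&+6\sigma p_m^{1/\gamma'}\Big(\int_s^te^{-\gamma2^m(t-r)}w_m(r)^\gamma dr\Big)^{1/\gamma}.\end{aligned}$$
Let $\langle f\rangle_m$ be the norm of $e^{2^{m-1}(\cdot-s)}f$ in $L^\gamma(s,T)$. It increases with $m$. Young's convolution inequality yields
$$\langle y_m\rangle_m\le2\cdot\mathbf 1_{m=n}\rho_n2^{-n/\gamma}+\tfrac12\varepsilon_m\langle w_m\rangle_m.$$
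Since $\varepsilon_m\le1$, we get $\langle z_n\rangle_n\le\langle w_n\rangle_n\le4\rho_n2^{-n/\gamma}$. For $m<n$ we get
$$\langle w_m\rangle_m\le2\rho_m\langle z_{m+1}\rangle_{m+1},\qquad\langle z_m\rangle_m\le(1+\varepsilon_m\rho_m)\langle z_{m+1}\rangle_{m+1},$$
where the second bound uses $z_m\le y_m+z_{m+1}$. By downward induction, $(1+\varepsilon_m\rho_m)\langle z_{m+1}\rangle_{m+1}\le4\Gamma_n$. Hence
$$\varepsilon_m\langle w_m\rangle_m\le8\min\{1,\varepsilon_m\rho_m\}\Gamma_n,\qquad m_0\le m\le n.\tag{3.6}$$

**Step 3: Supremum in time.** The semigroup $e^{2^{m-1}t}S(t)$ is contractive on $P_mH$. Apply the maximal inequalities of Lemma 3.2 to the stochastic terms in (3.5), and the Hölder and Minkowski inequalities to the drift. The left side of (3.4) is then at most
$$C\big(\bar O2^{-m/\gamma'}+\sigma p_m^{1/\gamma'}\big)\langle w_m\rangle_m\le C2^{m/\gamma}\varepsilon_m\langle w_m\rangle_m.$$
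Now use (3.6). ∎

### 3.3. Existence of stochastic flows

**Theorem 3.5.** *There is $c_\gamma>0$, depending only on $\gamma$, with the following property. If Assumption 2.1 holds and $\sigma^{\gamma'}\mathfrak d_\gamma(A)<c_\gamma$, then (2.1) has a stochastic flow. For each $s$, almost surely $\Phi(t,s)$ is compact for all $t>s$ and is càdlàg in operator norm on $(s,\infty)$. Moreover, for every $T>s$,*
$$\mathbb E\sup_{s<t\le T}(t-s)^\gamma\|\Phi(t,s)\|^\gamma<\infty.$$

*Proof.* Put $\eta=\frac12(480\sigma)^{-\gamma'}$. By Lemma 3.1 we can choose $c_\gamma$ so that the hypothesis implies
$$\limsup_n\frac1n\sum_{m=1}^n2^{-bm}\log d_m<\frac\eta{15}.\tag{3.7}$$
Take $m_0$ so large that $\eta2^{bm_0}\ge\max\{q,2\}$ and $4\bar O2^{-m_0}\le1/20$. Choose an even $p_m\in[\eta2^{bm},2\eta2^{bm}]$. Then $\varepsilon_m\le1/10$ and $\log\rho_m\le\eta^{-1}2^{-bm}\log d_m$. Since $1.1e^{1/15}<2^{1/4}$,
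$$\Gamma_n\le C2^{-n/2}(1.1e^{1/15})^n\le C2^{-n/4}.$$
We have $te^{-2^{m-1}t}\le2^{1-m}$ and $\sum_m2^{-m/\gamma'}<\infty$. Proposition 3.4 therefore gives
$$\Big\|\sup_{s<t\le T}(t-s)\|\Phi_n(t,s)\|\Big\|_{L^q}\le C2^{-n/4},\tag{3.8}$$
uniformly in $s\in[0,T]$.

Thus $\Phi(t,s):=\sum_n\Phi_n(t,s)$ converges almost surely in operator norm, locally uniformly in $t>s$. Set $\Phi(s,s)=I$. Compactness, path regularity and the moment bound follow.

The partial sums applied to $x$ solve (2.1) from $\sum_{n\le n'}Q_nx$. Letting $n'\to\infty$ gives property (1) of Definition 2.2. The same argument shows that $\Phi(\cdot,r)\xi$ is the solution from any $\xi\in L^\gamma(\Omega,\mathcal F_r;H)$. Taking $\xi=\Phi(r,s)e_k$ and using uniqueness gives property (2). ∎

**Corollary 3.6.** *Let Assumption 2.1 hold, and suppose that $\lambda_k\ge k^a$ for some $a>0$ and all large $k$. Then a flow exists, and for each $s<t$, almost surely $\Phi(t,s)\in\mathbb S^\kappa$ for every $\kappa>0$.*

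*Proof.* Here $\mathfrak d_\gamma(A)=0$. By (3.8) and the Borel–Cantelli lemma, $\|\Phi_n(t,s)\|\le C(\omega)2^{-n/5}$. Hence the $k$-th singular value of $\Phi(t,s)$ is $O(\lambda_k^{-1/5})$, and $\Phi(t,s)\in\mathbb S^{6/a}$. Split $[s,t]$ into $j$ pieces. The composition law and Hölder's inequality give $\Phi(t,s)\in\mathbb S^{6/(aj)}$. ∎

## 4. Feedback approach

In this section $O=0$, and we work in one of two settings.

- **(B)** $\gamma=2$, and only $K_1$ is nonzero.
- **(P)** $1<\gamma\le2$, the measure $\pi$ is infinite and nonatomic, and only $\Theta$ is nonzero.

The feedback exposes half of a set of modes to the noise with one sign and half with the other. It then keeps the half that gained. Each halving at frequency $\lambda$ adds a multiple of $\lambda^{-b}$ to the logarithm of the surviving amplitudes, which explains the sum in (2.2).

### 4.1. Selection of modes

A *slot* is a deterministic interval $(r,r+h]$. Put $\delta=\sigma h^{1/\gamma}$, and let $B_t$ be predictable with $\|B_t\|\le1$.

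In case (B), take $K_1=\sigma B_t$ and $\zeta_t=h^{-1/2}(\beta^1_t-\beta^1_r)$. In case (P), choose $E\subset\Xi$ with $\pi(E)=1/h$, and take $\Theta_t=\delta B_t\mathbf 1_E$ and $\zeta_t=\widetilde N(E\times(r,t])$. In both cases (H2)–(H4) hold, and on the slot the equation is
$$dx_t=Ax_t\,dt+\delta B_tx_{t-}\,d\zeta_t.$$

The variable $\xi=\zeta_{r+h}$ is standard Gaussian or centered Poisson with parameter one. So $\mathbb E\xi^2=1$ and $\mathbb E|\xi|>0.7$. A *run* consists of $k$ consecutive slots of equal length, with independent variables $\xi_1,\dots,\xi_k$. Call it *good* if $\sum_l|\xi_l|\ge k/2$. Chebyshev's inequality gives
$$\mathbb P(\text{the run is not good})\le25/k.\tag{4.1}$$

Let $J$ be a finite set of indices, known at the start $r$ of the run, with $2^k$ dividing $|J|$. All indices of $J$ are initially alive. In each slot, give the sign $\varsigma_j=1$ to the lower half of the living indices, $\varsigma_j=-1$ to the upper half, and $\varsigma_j=0$ to every other index. At the end of the slot keep the lower half if $\xi\ge0$, and the upper half otherwise.

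The signs are predictable. There are $2^{-k}|J|$ *survivors*, and each of them satisfies $\varsigma_j\xi=|\xi|$ in every slot. We write $x_t^j=\langle x_t,e_j\rangle$.

**Lemma 4.1.** *(i) (Amplification.) Suppose that $\lambda_j\le\Lambda$ on $J$ and that $\delta:=\sigma^{\gamma'}(8\Lambda)^{-b}\le1/12$. There is a run of duration $k\delta/(8\Lambda)$, with diagonal $B_t$, which if good multiplies each surviving coordinate by at least $e^{k\delta/4}$.*

*(ii) (Transfer.) Let $\iota$ be the increasing bijection from $J$ onto a disjoint deterministic set $J'$. Suppose that $\lambda_j\le\Lambda$ on $J\cup J'$ and that $x_r^j=0$ on $J'$. There is a run of duration $1/\Lambda$ such that, if it is good, every survivor $j$ satisfies*
$$|x^{\iota(j)}_{r+1/\Lambda}|\ge\frac{\sigma k^{1/\gamma'}}{2e\,\Lambda^{1/\gamma}}\,|x_r^j|.$$

*Proof.* (i) Take $h=\delta/(8\Lambda)$, which is consistent with $\delta=\sigma h^{1/\gamma}$, and set $B_te_j=\varsigma_je_j$. In one slot a surviving coordinate is multiplied by $e^{-\lambda_jh}\ge e^{-\delta/8}$ times
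$$e^{\delta|\xi|-\delta^2/2}\quad\text{in case (B)},\qquad(1+\varsigma_j\delta)^{\xi+1}e^{-\varsigma_j\delta}\quad\text{in case (P)}.$$
Both are at least $\exp(\delta|\xi|-\delta^2(1+|\xi|))$, because $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. On a good run, the logarithm of the total factor is at least
$$k\delta\big(\tfrac12(1-\delta)-\delta-\tfrac18\big)\ge k\delta/4.$$

(ii) Take $h=1/(k\Lambda)$. For $0<u\le1/\Lambda$ and $j\in J$, set
$$B_{r+u}e_j=\varsigma_j\exp\big(\lambda_{\iota(j)}(\Lambda^{-1}-u)+\lambda_ju-1\big)\,e_{\iota(j)},$$
and let $B$ vanish on the other basis vectors. Then $\|B_t\|\le1$, and $x^j_{r+u}=e^{-\lambda_ju}x_r^j$ on $J$. For a survivor, variation of constants gives
$$x^{\iota(j)}_{r+1/\Lambda}=e^{-1}\sigma h^{1/\gamma}\,x_r^j\sum_l|\xi_l|,$$
which proves the claim. ∎

### 4.2. Nonexistence and the exact criterion

**Theorem 4.2.** *There is $C_\gamma<\infty$, depending only on $\gamma$, with the following property. Suppose that (H1) holds and $\sigma^{\gamma'}\mathfrak d_\gamma(A)>C_\gamma$. In each of the settings (B) and (P), there are coefficients satisfying (H2)–(H4) for which, almost surely,*
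$$\sup_j|x_t^{0,e_j}|=\infty\qquad\text{for all }t>0.$$
*In particular, (2.1) has no stochastic flow.*

*Proof.* **Step 1: Levels.** Put
$$\Lambda_m=2^{m+1},\qquad\delta_m=\sigma^{\gamma'}(8\Lambda_m)^{-b},\qquad\ell_m=\lfloor\log_4d_m\rfloor,$$
$$k_m=\min\{\ell_m-\ell_{m-1},\lfloor m^2/\delta_m\rfloor\},\qquad g_m=k_m\delta_m\le m^2.$$
For a suitable $C_\gamma$ we have
$$\limsup_n\frac1n\sum_{m=1}^ng_m>17.\tag{4.2}$$
Indeed, if the second entry in the minimum is attained infinitely often, the upper limit is infinite. Otherwise Lemma 3.1 applies.

Call $m$ *active* if $g_m\ge1$. By (4.2) there are infinitely many active levels.

**Step 2: One cascade.** Choose $\nu$ such that $\ell_\nu\ge1$, $\delta_\nu\le1/12$, and $\nu+1$ is active. By (4.2), there are arbitrarily large $n$ with $\sum_{\nu<m\le n}g_m\ge17n$. Fix one.

An active level $m\in(\nu,n]$ has $k_m\ge12$. So at least $d_m/2$ eigenvalues lie in $[2^m,2^{m+1})$. Among their indices choose a set $D_m$ with
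$$\log_4|D_m|=\sum_{\nu<j\le m,\ j\text{ active}}k_j.$$
This is possible because the required cardinality is at most $4^{\ell_m-\ell_\nu}\le d_m/4$.

At the highest active level $m$, start with $2^{-k_m}|D_m|$ indices of $D_m$ and amplify with $k_m$ slots and $\Lambda=\Lambda_m$. Suppose that level $m'$ has just been completed, and let $m$ be the next active level below it. There are exactly $|D_m|$ survivors. Transfer them to $D_m$, with $k_m$ slots and $\Lambda=\Lambda_{m'}$. Then amplify the images of the survivors of this transfer, with $k_m$ slots and $\Lambda=\Lambda_m$.

After level $\nu+1$ one survivor remains. It descends from a unique index $j$ at the highest level. For the solution started from $e_j$, the coordinates in each lower set $D_m$ vanish until the transfer into that set, so Lemma 4.1 applies. The index $j$ is random, but the formulas in that lemma hold almost surely for all basis initial data at once.

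For active $m$ we have $\sigma k_m^{1/\gamma'}\ge\Lambda_m^{1/\gamma}$. A good transfer from $m'$ to $m$ therefore has factor at least
$$(2e)^{-1}2^{-(m'-m)}\ge e^{-3(m'-m)}.$$
If all runs are good, the total factor along the surviving line is at least
$$\exp\Big(\frac14\Big(\sum_{\nu<m\le n}g_m-n\Big)-3n\Big)\ge e^n.\tag{4.3}$$
The cascade lasts at most $T_\nu:=\sum_{m>\nu}m^22^{-m}$. By (4.1), some run fails to be good with probability at most $50\sum_{m>\nu}\delta_m$. Both bounds are independent of $n$ and tend to zero as $\nu\to\infty$.

**Step 3: Infinitely many cascades.** Let $t_0=1$. Choose $\nu_1<n_1<\nu_2<n_2<\cdots$ successively as in Step 2, with $t_i=2^{-n_i-1}$, so that
$$2T_{\nu_i}\le t_{i-1},\qquad50\sum_{m>\nu_i}\delta_m\le2^{-i},\qquad n_i\ge1+i+i2^{\nu_i+2}.$$
Start the $i$-th cascade at time $t_i$. Since $t_i\le T_{\nu_i}$, it ends by time $t_{i-1}$. Set the coefficients to zero at all remaining times.

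The cascades occupy disjoint time intervals and act on orthogonal subspaces. So (H2)–(H4) hold, and the cascades do not interact.

Waiting until $t_i$ multiplies the initial coordinate by at least $e^{-1}$. After the cascade, the final coordinate decays at rate at most $2^{\nu_i+2}$. By (4.3), with probability at least $1-2^{-i}$,
$$\sup_j|x_t^{0,e_j}|\ge e^i\qquad\text{for all }t\in[t_{i-1},i].$$
The Borel–Cantelli lemma finishes the proof. ∎

Theorems 3.5 and 4.2 together answer the question of Section 1.

**Corollary 4.3.** *Assume (H1). If $\gamma<2$, assume also that $\pi$ is infinite and nonatomic. Then (2.1) has a stochastic flow for every $\sigma>0$ and all coefficients satisfying (H2)–(H4) if and only if*
$$\sum_{1\le\lambda_k<\Lambda}\frac1{k\,\lambda_k^{1/(\gamma-1)}}=o(\log\Lambda)\qquad(\Lambda\to\infty).$$

For example, $A=-\log(1-\Delta)$ on the torus $\mathbb T^n$ has $\mathfrak d_2(A)=n/2$. With Gaussian noise, every feedback gives a flow if $\sigma^2n$ is small, and some feedback does not if $\sigma^2n$ is large. With pure jump noise and $\gamma<2$, a flow always exists.

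**Remark 4.4.** The row bound in (H3) is needed. Suppose that $\lambda_1>0$ and $\sum_k\lambda_k^{-1}=\infty$. Take $O=\Theta=K_1=0$ and $K_ix=\langle x,e_i\rangle e_1$ for $i\ge2$. Then $\sum_iK_i^*K_i\le I$. For fixed $t>0$, the variables
$$\langle x_t^{0,e_i},e_1\rangle=\int_0^te^{-\lambda_1(t-r)-\lambda_ir}\,d\beta_r^i,\qquad i\ge2,$$
are independent centered Gaussians with variance at least $c/\lambda_i$. Their squares almost surely have infinite sum, so they cannot be coordinates of a vector $\Phi(t,0)^*e_1\in H$. Hence there is no flow, and the trace condition of [8] is necessary under the column bound alone.

Now let $\lambda_k=k$ and $\kappa>2$. Then $\|e^{tA}\|_\kappa\le(\kappa t)^{-1/\kappa}$, and the diffusion coefficient $G_1(x)w=\sum_i\langle w,e_i\rangle K_ix$ has rank at most one and norm at most $|x|$. The hypotheses of [10, Theorem 5.2] hold, but its conclusion fails. The proof there uses $\|\Phi\|_2\le\|\Phi\|_\kappa$, which is false for $\kappa>2$. The maximum principle in [10] uses only $\kappa=2$, so this example does not affect it.

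## 5. Perfect flows

In the next two theorems the composition law is obtained outside a single null set. On that set we redefine $\Phi(t,s)=e^{(t-s)A}$.

### 5.1. Equations without jumps

**Theorem 5.1.** *Let Assumption 2.1 hold with $\gamma=2$ and $\Theta=0$, and let $\sigma^2\mathfrak d_2(A)<c_2$. Then (2.1) has a perfect flow that is continuous in operator norm on $\{s<t\}$.*

*Proof.* We use (3.8) with $q=24$. By (3.7), for each $n$ there is an even $p$ with $24+\log d_n\le p\le C4^n$. By Lemmas 3.2 and 3.3, the function $y(t)=\|\Phi_n(t,s)\|_{24,p}$ satisfies
$$y(t)\le e+C\sqrt p\,\Big(\int_s^ty^2\,dr\Big)^{1/2},\qquad t-s\le1.$$
Grönwall's inequality gives $y(t)\le C$ for $t-s\le4^{-n}$. Substituting this in the mild equation, we get
$$\|\Phi_n(s+h,s)-Q_n\|_{24,\infty}\le C2^n\sqrt h,\qquad h\le4^{-n}.$$

Fix $u<u'<T$ and $0\le s<s+h\le u$. For $t\in[u',T]$,
$$\Phi_n(t,s)-\Phi_n(t,s+h)=\Phi(t,s+h)\big(\Phi_n(s+h,s)-Q_n\big).$$
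Use this identity and the Cauchy–Schwarz inequality when $2^{5n/4}\le h^{-1/2}$, and use (3.8) for the other $n$. Summing over $n$ gives
$$\Big\|\sup_{u'\le t\le T}\|\Phi(t,s)-\Phi(t,s+h)\|\Big\|_{L^{12}}\le Ch^{1/10}.$$
Since $12/10>1$, Kolmogorov's criterion applies in the separable Banach space of continuous compact-operator-valued functions on $[u',T]$. Patching over rational $u,u',T$ gives a version that is jointly continuous on $\{s<t\}$. The composition law extends from rational triples by continuity. ∎

### 5.2. Equations with jumps

**Theorem 5.2.** *Let Assumption 2.1 hold, and suppose that $\lambda_k\ge(\log k)^a$ for some $a>\gamma-1$ and all large $k$. Then (2.1) has a perfect flow.*

*Proof.* Since $\mathfrak d_\gamma(A)=0$, a flow $\Phi$ exists. Put
$$R(t,s)=\Phi(t,s)-e^{(t-s)A},\qquad\psi(t,s)=\log(1+\|R(t,s)\|).$$
Because $e^{tA}$ is contractive, $\psi(t,s)\le\psi(t,r)+\psi(r,s)$ whenever the composition law holds.

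Let $\Delta_t=\Theta_t(\alpha)$ if $(\alpha,t)$ is an atom of $N$, and $\Delta_t=0$ otherwise. Write $\theta(I)=\sup_{t\in I}\|\Delta_t\|$. By (H4), only finitely many jumps in a bounded interval exceed any given positive size. Fix an integer $T$.

**Step 1: Short times.** In Proposition 3.4, let $p_m$ be the least even integer not below $2^{m/a}$. Put $2\vartheta=(b-1/a)/\gamma'\in(0,1)$. Then $\rho_m\le C$, $\varepsilon_m\le C2^{-2\vartheta m}$ and $\Gamma_n\le C2^{-n/\gamma}$, uniformly in large $m_0$. For $h=2^{-m_0}$ we obtain
$$\mathbb E\sup_{s\le t\le s+h}\|R(t,s)\|\le C\sum_{n\ge m\ge m_0}2^{(m-n)/\gamma}2^{-2\vartheta m}\le Ch^{2\vartheta}.$$
The uniform convergence also shows that $R(\cdot,s)$ is norm-càdlàg on $[s,\infty)$.

Let $\tau$ be a bounded stopping time. The preceding construction applies to the equation shifted by $\tau$, with the same constants, even after conditioning on an event of $\mathcal F_\tau$. Thus $\Phi(\cdot,\tau)$ exists, obeys the composition law, and satisfies
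$$\mathbb P\Big(\sup_{\tau\le t\le\tau+h}\|R(t,\tau)\|>h^\vartheta\ \Big|\ \mathcal F_\tau\Big)\le Ch^\vartheta.\tag{5.1}$$

**Step 2: Dyadic intervals.** For a dyadic interval $I=(s,s+h]$, let $\tau_0=s$ and
$$\tau_{l+1}=\inf\{t>\tau_l:\|R(t,\tau_l)\|>h^\vartheta\}\wedge(\tau_l+h).$$
Fix an integer $L\ge2/\vartheta$. By (5.1), $\mathbb P(\tau_L<s+h)\le Ch^2$.

Since $\Phi(t,\tau_l)-\Phi(t-,\tau_l)=\Delta_t\Phi(t-,\tau_l)$, we have $\psi(t,\tau_l)\le h^\vartheta+\|\Delta_t\|$ on $(\tau_l,\tau_{l+1}]$. By the Borel–Cantelli lemma, almost surely all but finitely many dyadic intervals in $[0,T]$ satisfy
$$\psi(s+h,s)\le L\big(h^\vartheta+\theta(I)\big).\tag{5.2}$$

Jumps larger than $h^{1/8}$ have intensity at most $\sigma^\gamma h^{-1/4}$. The expected number of pairs of such jumps in $[0,T]$ at distance at most $2h$ is $O(h^{1/2})$. Hence almost surely, for all large $j$, no two jumps larger than $2^{-j/8}$ lie within distance $2^{1-j}$.

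**Step 3: Chaining.** Let $r<r'$ be dyadic points of $[0,T]$ with $r'-r\le2^{-j_0}$, where $j_0\ge j(\omega)$ is large. The maximal dyadic subintervals of $(r,r']$ form at most two chains of adjacent intervals, each with strictly monotone lengths.

Suppose a member $I$ of a chain has length $2^{-j}$ and $\theta(I)>2^{-j/8}$. By Step 2, every shorter member of that chain has $\theta\le2^{-j/8}$. So the sum of $\theta$ over a chain is at most $\theta((r,r'])+2\sum_{j\ge j_0}2^{-j/8}$. By (5.2),
$$\psi(r',r)\le2L\,\theta((r,r'])+C2^{-j_0\min\{\vartheta,1/8\}}.\tag{5.3}$$

By composition and right continuity, $\|\Phi(t,r)\|$ is almost surely bounded over dyadic $r$ and real $t\in[r,T)$. Moreover $\theta((s,r'])\to0$ as $r'\downarrow s$, for every real $s$. Hence (5.3) gives, for all $x$ and all $s<t$,
$$\Phi(t,r)x-\Phi(t,r')x=\Phi(t,r')\big(\Phi(r',r)x-x\big)\to0$$
as the dyadic points $s<r\le r'$ decrease to $s$.

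Define $\widetilde\Phi(t,s)$ as the strong limit of $\Phi(t,r)$ along dyadic $r\downarrow s$, and put $\widetilde\Phi(s,s)=I$. Given $u<s<t$, take dyadic $r_0\in(u,s)$ and $r\in(s,t)$. In the identity
$$\Phi(t,r)\Phi(r,r_0)x=\Phi(t,r_0)x,$$
let first $r\downarrow s$ and then $r_0\downarrow u$. This gives the composition law for $\widetilde\Phi$ at all times. Finally, for fixed $s$ and $x$, let $r\downarrow s$ in $\Phi(t,r)x_r^{s,x}=x_t^{s,x}$. This gives property (1) of Definition 2.2. ∎

Theorem 5.2 and Corollary 3.6 apply to the linearization of (1.1) in every dimension. We finish by showing that Theorem 5.1 does not extend to equations with jumps. At exceptional initial times, jumps can carry short-lived amplifications of infinitely many high modes down to the lowest mode.

**Proposition 5.3.** *Let $\pi$ be infinite and nonatomic. There is an equation satisfying Assumption 2.1 with $\gamma=2$, $\sigma=1$ and $\mathfrak d_2(A)=0$ that has a stochastic flow but no perfect flow. Its semigroup belongs to no Schatten class at any time.*

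*Proof.* Let $\lambda_1=0$. Let the other distinct eigenvalues be $\mu_i$, with $\mu_1$ large and $\mu_{i+1}\ge\mu_i^2$, to be chosen below. Put $w_i=\sqrt{\log\mu_i}$, and give $\mu_i$ the multiplicity $2^{k_i}$, where $k_i=\lceil\mu_iw_i\rceil$.

The eigenvalues up to $\mu_i$ contribute $O(w_i)$ to the sum in (2.2). So $\mathfrak d_2(A)=0$, and Theorem 3.5 provides a flow. Also $\sum_i2^{k_i}e^{-t\mu_i}=\infty$ for every $t>0$, which proves the last assertion.

Choose disjoint sets $\Xi_i$ with $\pi(\Xi_i)=w_i^2$. On the eigenspace of $\mu_i$, repeat the following cycle, whose length is at most $Cw_i/\mu_i$.

1. A *rest* of length $2/\mu_i$, with zero coefficients.
2. An amplification run of $k_i$ slots, driven by $\beta^1$, with all $2^{k_i}$ modes initially alive. Let $v$ be the surviving basis vector. If the run is good, its coordinate gains a factor of at least $e^{w_i/32}$.
3. A *window* of length $1/\mu_i$, during which $\Theta_t(\alpha)x=2^{-i}w_i^{-2}\langle x,v\rangle e_1$ for $\alpha\in\Xi_i$.

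Let $K_1$ be the direct sum of the diagonal operators so obtained, and let the other $K_j$ vanish. Set $O_t=\int\Theta_t\,d\pi$, which cancels the compensator. Then (H2)–(H4) hold with $\sigma=1$.

Call a cycle *successful* if its run is good and its window contains an atom of $N$ with mark in $\Xi_i$. For fixed $i$ these events are independent and have probability at least $cw_i^2/\mu_i$. A rest of level $i-1$ contains at least $c\mu_i/(w_i\mu_{i-1})$ complete cycles of level $i$. So it contains no successful one with probability at most $\exp(-cw_i/\mu_{i-1})$.

Choose $\mu_i$ so large that
$$\mu_{i-1}\exp(-cw_i/\mu_{i-1})\le2^{-i},\qquad2^{-i}w_i^{-2}e^{w_i/32}\ge i.$$
Almost surely, for all large $i$, every rest of level $i-1$ in $[0,1]$ contains a successful cycle of level $i$. We can thus choose successful cycles in $[0,1]$, one for each large $i$, whose closed rests are nested. Let $s$ be a common point of these rests. Let $u_i\le s$ be the starting time of the $i$-th chosen cycle, and let $v_i$ be its survivor.

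Suppose $\Phi$ is a perfect flow. Outside one null set it agrees with the solutions started from all basis vectors at all starting times of cycles, since there are countably many. For these solutions all coordinates are nonnegative, and the $e_1$-coordinate is nondecreasing. Therefore
$$|\Phi(s,u_i)v_i|\le1,\qquad\langle\Phi(1,u_i)v_i,e_1\rangle\ge e^{-3}i.$$
The identity $\Phi(1,s)\Phi(s,u_i)=\Phi(1,u_i)$ now gives $\|\Phi(1,s)\|\ge e^{-3}i$ for all large $i$, a contradiction. ∎
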